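\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\glo}{\underline{g}}
\newcommand{\ghi}{\overline{g}}

\begin{document}
\title{Rising Cutoff Contours without Rising Cutoffs:\\ What Least-squares Kink Regression Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Egger and Wang (2025) locate a kink in the regression of profits on domestic sales at each value of a fixed-cost surrogate, and find that it rises with the surrogate. We ask what this contour measures when expected profits are convex but do not have exactly one kink, as happens with two export markets whose cutoffs differ. If sales and the surrogate are affiliated, the contour is strictly increasing even when all firms face the same cutoffs. The result holds for all global minimizers and for any number of fitted kinks short of an exact fit. Among smooth regression functions, only convex and concave ones respond monotonically in this way. Under log-concavity the contour is unique, and its change is a strict weighted average of the changes in cutoffs and in firm size. We derive the estimator's limit distribution and a test that separates the two sources.
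\end{abstract}

\section{Introduction}

Discrete choices leave kinks in profits. A firm enters a foreign market when its operating profit there covers a fixed cost, so its total profit becomes steeper in productivity at the entry cutoff. Egger and Wang (2025) use this to study how cutoffs differ between firms. They fit a line with one kink to profits and domestic sales $g$, locally in a surrogate $m$ for fixed costs, such as fixed assets. In Chinese data the fitted kink rises with $m$ in every specification. They conclude that firms with higher fixed costs need higher productivity to export.

Their theory assumes that expected profits have exactly one kink at each $m$. Profit maximization implies less. If there are several foreign markets, or if $m$ measures fixed costs imperfectly, expected profits are convex in $g$ and the fitted kink is an approximation. Its location then depends on where the firms are, and firms with more fixed assets tend to sell more. This raises a question: \emph{what does the contour look like if cutoffs do not depend on $m$ at all?}

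We show that it is strictly increasing. Suppose that a higher $m$ shifts sales upward in the likelihood-ratio order, and that expected profits are a convex or concave function of $g$ alone. Then either the fitted model is exact, or every least-squares kink at a higher $m$ lies strictly above every least-squares kink at a lower $m$. The Melitz (2003) model with common fixed costs and two distinct export cutoffs therefore produces a rising contour. So does a linear model with normal errors and no cutoff, once the largest profits are trimmed. Fitting more kinks does not help as long as some curvature remains. Conversely, for every continuously differentiable function that is neither convex nor concave, some upward shift of sales moves the kink down.

We then allow cutoffs to move with $m$. When sales and cutoffs have log-concave distributions, in levels or in logarithms, the contour is unique. On that scale it satisfies
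\begin{equation}\label{eq:intro}
\Delta\,\text{contour}=\omega\,\Delta\,\text{cutoffs}+(1-\omega)\,\Delta\,\text{sales},\qquad 0<\omega<1 .
\end{equation}
We call the second term the composition effect. If sales and cutoffs are normal with the same center and dispersion, its local weight is 42\%, and the standard deviation of the estimator is 2.75 times the conventional one.

Finally, we give a test that composition cannot mislead. It uses four weighted linear regressions and an upper bound on the dependence between $g$ and $m$.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:theory} derives convexity from the entry decision, and Section \ref{sec:estimand} defines the estimand. Section \ref{sec:results} explains the results, Section \ref{sec:app} applies them to three economies, and Section \ref{sec:concl} concludes. Formal statements and proofs are in the Appendix.

\section{Related Literature and Contribution}\label{sec:lit}

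\subsection{Export Cutoffs and Threshold Regression}

Cutoffs differ across destinations in Chaney (2008), and also across firms in Eaton, Kortum and Kramarz (2011). Neither feature is compatible with a single exact kink. On the econometric side, Hansen (2017) studies a constant unknown kink, Lee and Wang (2023) a jump along an unknown curve, and Egger and Wang (2025) a kink along an unknown curve. Chiu, Lockhart and Routledge (2006) replace the kink by a parametric bend.

It is well known that a misspecified regression depends on the distribution of the regressors, and that reweighting exposes this dependence (White, 1980; Yitzhaki, 1996; Buja et al., 2019). Banerjee and McKeague (2007) study inference on a split point fitted to a smooth curve. Our contribution is to sign the dependence for kink locations and to determine exactly which smooth regression functions admit that sign.

\subsection{Free Knots and Optimal Partitions}

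The population problem is least-squares approximation by a linear spline with free knots. Barrow, Chui, Smith and Ward (1978) use topological degree to prove that the solution is unique for Lebesgue measure on $[0,1]$ when the target is smooth with a log-concave second derivative. They also show that uniqueness can fail for other convex targets. Chow (1982) treats piecewise polynomials. Our Theorem \ref{thm:mix}(i) extends the least-squares uniqueness theorem of Barrow et al.\ to log-concave weights, unbounded intervals and the logarithmic scale. Our main comparison needs neither smoothness nor uniqueness.

Likelihood-ratio comparisons of optimal interval partitions appear in economic theory, in Tian (2016), Valenzuela-Stookey (2020), and Lyu, Suen and Zhang (2023). There each cell is summarized by one number, such as an action or a posterior mean. Here each cell carries a regression line. The new step is an inequality for its endpoint residuals (Lemma \ref{lem:compare}).

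Three ideas in the proofs come from elsewhere. The sign-change argument is modeled on Markov's theorem on zeros of orthogonal polynomials (Szeg\H{o}, 1975, Section 6.12). The passage from derivatives to global minimizers uses a device of Quah and Strulovici (2009), applied along a path of knot vectors. The role of log-concavity parallels its role for quantizers (Kieffer, 1983).

\section{Theoretical Motivation: Exporting to Several Markets}\label{sec:theory}

\subsection{Common Fixed Costs}

Let $g_i$ be the domestic sales of firm $i$. With constant markups, its operating profit in foreign market $l$ would be $\delta_l g_i$ for some $\delta_l>0$. It enters if this covers the fixed cost $F_l$. With $(a)_+=\max\{a,0\}$, measured profit is
\begin{equation}\label{eq:profit}
\pi_i=\beta_G g_i-F^G+\sum_{l}\delta_l\,(g_i-\Gamma_l)_+ +u_i,\qquad \Gamma_l=F_l/\delta_l ,
\end{equation}
where $\E[u_i|g_i,m_i]=0$. The regression function $\mu(g,m)=\E[\pi_i|g_i=g,m_i=m]$ is convex in $g$ and does not depend on $m$. It has a single kink only if all destinations have the same cutoff.

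\subsection{Firm-specific Fixed Costs}

Now let the cutoffs $\Gamma_{il}$ vary between firms, independently of $g_i$ given $m_i$. Then $\mu(\cdot,m)$ is still convex, and its second derivative is the measure
\begin{equation}\label{eq:nu}
\nu_m(\cdot)=\sum_l\delta_l\,\mathbb{P}(\Gamma_{il}\in\cdot\,|\,m_i=m).
\end{equation}
Thus the curvature of expected profits is the distribution of cutoffs, weighted by market size. We say that cutoffs are \emph{unrelated to $m$} if the measures $\nu_m$ are proportional to one another. The model of Egger and Wang is the case in which $\nu_m$ is a single atom at $\gamma_0(m)$.

\section{From Theory to the Estimand}\label{sec:estimand}

Write $s_\theta(g)=\alpha+\beta g+\delta(g-\gamma)_+$ with $\theta=(\alpha,\beta,\delta,\gamma)'$. When the only covariate is a constant, the estimator of Egger and Wang is, after reparametrization,
\begin{equation}\label{eq:est}
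\hat\theta(m)\in\arg\min_\theta\sum_{i=1}^n K\Big(\frac{m_i-m}{b_n}\Big)\big(\pi_i-s_\theta(g_i)\big)^2 ,
\end{equation}
for a kernel $K$ and bandwidth $b_n$. Its population counterpart minimizes
\begin{equation}\label{eq:pop}
\int\big(\mu(g,m)-s_\theta(g)\big)^2 f(g|m)\,dg .
\end{equation}
A \emph{population contour} $\gamma^*(m)$ is any selection of minimizing kinks. It depends on $\mu$ only through $\nu_m$, because the fit absorbs affine terms.

Further covariates $x_i$ leave the contour unchanged if they enter profits linearly and $\E[x_i|g_i,m_i]$ is affine in $g_i$. The fit then absorbs this conditional mean, and the rest of $x_i$ is orthogonal to all functions of $g_i$. We do not treat other covariates.

We call $g$ and $m$ \emph{affiliated} if $f(g|m')/f(g|m)$ is nondecreasing and nonconstant in $g$ whenever $m<m'$. Positively correlated jointly normal or lognormal variables are examples.

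\section{Regression-kink Estimation under Curvature}\label{sec:results}

\subsection{Overview of the Results}

Split the sales axis at a point $t$ and fit a separate line on each side. If $\mu$ is convex, neither line passes above $\mu$ at $t$. At an optimal split the two shortfalls are equal, so the lines meet. The best unrestricted pair of lines is therefore also the best kinked line (Theorem \ref{thm:balance}).

Now move weight toward larger firms. The left line fits better at its upper end, and the right line fits worse at its lower end. This favors moving the split upward. The criterion can have several local minima, so this local reasoning is not enough. Theorem \ref{thm:mono} proves the comparison for all global minimizers and any number of kinks. In particular,
\begin{quote}
\emph{if $g$ and $m$ are affiliated, cutoffs are unrelated to $m$, and there are at least two distinct cutoffs in the range of sales, then every population contour is strictly increasing.}
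\end{quote}
An upward likelihood-ratio shift of the cutoffs moves the contour in the same direction, so the sign of its slope cannot distinguish the two explanations. Theorem \ref{thm:converse} shows that convexity or concavity is necessary. Theorem \ref{thm:mix} gives uniqueness and the decomposition \eqref{eq:intro}.

\subsection{Summary of the Asymptotic Properties}

The estimator converges to the population contour (Theorem \ref{thm:clt}). Under the conditions just displayed, the estimated contour is therefore strictly increasing on any fixed finite grid with probability tending to one.

Curvature also affects precision. The regression function misses the fitted line at the kink, which subtracts a rank-one term from the Hessian. The asymptotic standard deviation of $\hat\gamma(m)$ is the conventional sandwich expression divided by $1-\varrho$, for an explicit $\varrho>0$. Heteroskedasticity-robust errors that omit this term are too small.

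\subsection{Extension: Separating Cutoffs from Composition}

Because the composition effect has a known sign, it suffices to overcorrect for it. Take $m<m'$, and suppose that the researcher can bound $\partial_g\partial_m\log f(g|m)$ above by $A$. Weight the firms near $m'$ by $\psi(g)=e^{-A(m'-m)g}$. After weighting, these firms are no larger than those near $m$ in the likelihood-ratio order. An exact kink is unaffected by weights. Theorem \ref{thm:test} turns this contrast into a test, which needs neither a density estimate nor a unique contour.

\section{Applications}\label{sec:app}

The following calculations are exact and use no data.

\subsection{Two Markets with Common Fixed Costs}

Normalize sales to $(-1,1)$, with $f(g|m)\propto e^{\epsilon mg}$ for some $\epsilon>0$. Let two equally large markets have the cutoffs $-c$ and $c$ for all firms, with $0<c<1$. At $m=0$, the shortfalls of the left and right lines at $t\in(-c,c)$ are
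\[
(1-c)^2\frac{c+t}{(1+t)^2}\qquad\text{and}\qquad(1-c)^2\frac{c-t}{(1-t)^2}.
\]
Their difference, and hence the derivative of the criterion, has the sign of $t(t^2+1-2c)$. The optimal kink is $0$ if $c\le1/2$. If $c>1/2$, both $-\sqrt{2c-1}$ and $\sqrt{2c-1}$ are optimal. By Theorem \ref{thm:mono}, the contour then lies below the first value for all $m<0$ and above the second for all $m>0$. With $c=5/8$ it jumps across the whole interquartile range of sales at $m=0$, however small $\epsilon$ is. Steps in an estimated contour therefore need not be sampling noise.

\subsection{Normal Sales and Normal Cutoffs}

Given $m$, let sales be $\mathcal N(\xi(m),1)$ and let the cutoff be $\mathcal N(\zeta(m),\tau^2)$. Put $\vartheta=\arctan(1/\tau)$ and $B=\frac{a^2}{1-a^2}\{\vartheta-\tan(\vartheta/2)\}$, where $a=\E|\mathcal N(0,1)|$. At a point where $\xi=\zeta$, the slope of the contour is $\omega\zeta'+(1-\omega)\xi'$, and
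\begin{equation}\label{eq:gauss}
\omega=\frac{\vartheta-\sin\vartheta}{\vartheta-B},\qquad
1-\varrho=\frac{\vartheta-B}{\vartheta-\tan(\vartheta/2)} .
\end{equation}
Table \ref{tab} evaluates these expressions. Modest dispersion of cutoffs leaves the slope nearly right but already distorts inference.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Dispersion of cutoffs relative to sales, $\tau$ & 0.25 & 0.5 & 1 & 2\\
\midrule
Weight on composition, $1-\omega$ & 0.04 & 0.15 & 0.42 & 0.75\\
True over conventional standard deviation & 1.47 & 1.95 & 2.75 & 3.50\\
Limiting coverage of $\gamma^*(m)$ at nominal level 0.95 & 0.82 & 0.68 & 0.52 & 0.42\\
\bottomrule
\end{tabular}
\caption{Composition and precision in the normal model.}\label{tab}
\end{table}

\subsection{A Trimmed Sample without Any Cutoff}

Egger and Wang drop the firms with the largest 15\% of profits. Suppose that $\pi_i=\alpha+\beta g_i+u_i$, with $\beta>0$ and $u_i\sim\mathcal N(0,\sigma^2)$ independent of $(g_i,m_i)$. Keep the firms with $\pi_i\le\bar\pi$. Their regression function is
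\[
\mu(g)=\alpha+\beta g-\sigma\,\frac{\Phi'(z)}{\Phi(z)},\qquad z=\frac{\bar\pi-\alpha-\beta g}{\sigma},
\]
where $\Phi$ is the standard normal distribution function. The ratio $\Phi'/\Phi$ is strictly convex with derivative in $(-1,0)$ (Sampford, 1953). Hence $\mu$ is increasing and strictly concave. Trimming multiplies each $f(g|m)$ by the same function $\Phi(z)$, so it preserves affiliation. If $g$ and $m$ are affiliated, the contour is thus strictly increasing. At every $m$, the slope above the kink is positive and smaller than the slope below it.

\subsection{Discussion}

A rising contour and a flatter slope above it are the two patterns that Egger and Wang report for their benchmark model. Our results do not show that their economic conclusions are false. We have not examined their data, and our statements about slopes concern the local fits, whereas they tabulate a pooled second step. The results show that a rising contour is evidence against one exact common kink, but is not by itself evidence that fixed costs differ between firms.

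\section{Conclusions}\label{sec:concl}

When expected profits are convex, a least-squares kink responds to both the distribution of cutoffs and the distribution of firms, in the same direction. Surrogates for fixed costs that grow with firm size therefore tend to produce the pattern that theory predicts, whether or not they shift cutoffs. The known sign also makes a conservative test possible. The same reasoning applies wherever a fitted turning point of a convex or concave relationship is compared across groups.

\appendix
\section{Details of the Results}

Fix the number $k\ge1$ of fitted kinks. A \emph{pair} $(w,\mu)$ consists of a weight and a regression function on an open interval $I=(\glo,\ghi)$, possibly unbounded. The pair at $m$ is $(f(\cdot|m),\mu(\cdot,m))$. Let $\mathcal S_k$ be the set of continuous piecewise affine functions on $I$ with at most $k$ kinks. A \emph{best fit} minimizes $\int_I(\mu-s)^2w$ over $s\in\mathcal S_k$. Let $\T(w,\mu)$ be the set of ordered kink vectors of best fits.

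\begin{assumption}[Curvature]\label{ass:c}\leavevmode
\begin{enumerate}
\item $w$ is positive and continuous, $\mu$ is convex, and $\int_I(1+g^2+\mu^2)w<\infty$.
\item The measure $\nu=\mu''$ has more than $k$ support points in $I$.
\end{enumerate}
\end{assumption}

The second condition says only that $\mu\notin\mathcal S_k$. Atoms in $\nu$ are allowed. Concave functions are covered by changing the sign of $\mu$.

For a cell $(c,d)\subset I$, let $r_{c,d}$ be the residual from the $L_2(w)$ projection of $\mu$ on affine functions over that cell. Define
\[
C(c,d)=\int_c^d r_{c,d}^2\,w,\qquad L(c,d)=r_{c,d}(c),\qquad U(c,d)=r_{c,d}(d).
\]
The last two are used only at endpoints inside $I$, and $C(c,c)=0$. For $\glo=t_0\le t_1\le\dots\le t_k\le t_{k+1}=\ghi$, put $F(t)=\sum_{j=0}^kC(t_j,t_{j+1})$. Call $t$ \emph{balanced} if these inequalities are strict and
\[
U(t_{j-1},t_j)=L(t_j,t_{j+1}),\qquad j=1,\dots,k .
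\]

\begin{theorem}\label{thm:balance}
Under Assumption \ref{ass:c}, $\T(w,\mu)$ is the set of minimizers of $F$. It is nonempty and compact, and its elements are balanced. At every balanced vector, each open cell has positive $\nu$-mass, the residual at each kink is positive, and the fitted slope strictly increases at each kink.
\end{theorem}

For a constant weight and smooth $\mu$, this reduction is classical in free-knot approximation. We need it in the present generality.

Say that pair 2 on $I_2$ \emph{dominates} pair 1 on $I_1$ if the intervals overlap, $\glo_1\le\glo_2$, $\ghi_1\le\ghi_2$, and
\[
w_2=\lambda w_1,\qquad \nu_2=h\,\nu_1\qquad\text{on }I_1\cap I_2
\]
for positive nondecreasing functions $\lambda$ and $h$. The pairs are \emph{equivalent} if $I_1=I_2$, $w_2\propto w_1$ and $\nu_2\propto\nu_1$. Equivalent pairs have the same optimal kinks. The next theorem is the main result.

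\begin{theorem}\label{thm:mono}
Let two pairs satisfy Assumption \ref{ass:c}. If pair 2 dominates pair 1 and is not equivalent to it, then
\[
t^1_j<t^2_j\qquad\text{for all }t^1\in\T(w_1,\mu_1),\ t^2\in\T(w_2,\mu_2)\text{ and }j=1,\dots,k.
\]
\end{theorem}

A constant $h$ gives the composition effect, and a constant $\lambda$ on a common interval gives the effect of cutoffs. Allowing different intervals covers Pareto sales with a rising lower bound.

The condition on the weights is necessary if the conclusion is to hold on every window of sales. Indeed, a continuously differentiable $\lambda$ that is not nondecreasing is strictly decreasing on some window. There the theorem gives the reverse order for any common strictly convex $\mu$. The condition on the regression function is necessary even on a fixed interval.

\begin{theorem}\label{thm:converse}
Let $k=1$, let $I$ be bounded, and let $\mu\in C^1(\bar I)$ be neither convex nor concave. There are positive continuous weights $w_1,w_2$ on $\bar I$, with $w_2/w_1$ strictly increasing, for which best fits exist and every element of $\T(w_2,\mu)$ is strictly smaller than every element of $\T(w_1,\mu)$.
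\end{theorem}

We next compare the sizes of the two effects. Let $\varphi(g)=g$ on $\mathbb R$, or $\varphi(g)=\log g$ on $(0,\infty)$.

\begin{assumption}[Shifts]\label{ass:s}
Given $m_i=m$, we have $\varphi(g_i)=\xi(m)+\varepsilon$ and $\E[g_i^2|m_i=m]<\infty$. The measure $\nu_m$ is a positive multiple of the law of a cutoff $\Gamma$ with $\varphi(\Gamma)=\zeta(m)+\eta$. The variables $\varepsilon$ and $\eta$ have positive log-concave densities on $\mathbb R$ that do not depend on $m$.
\end{assumption}

\begin{theorem}\label{thm:mix}
(i) Let Assumption \ref{ass:c} hold on an interval in the domain of $\varphi$. Suppose that $\nu$ has a positive density $\kappa$, and that $\log w$ and $\log\kappa$ are concave functions of $\varphi(g)$. Then there is exactly one balanced vector, and so exactly one best fit.

(ii) Under Assumption \ref{ass:s}, let $\gamma_j^*(m)$ be the $j$-th optimal kink. For all $m,m'$ and $j$ there is $\omega\in(0,1)$ such that
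\[
\varphi(\gamma_j^*(m'))-\varphi(\gamma_j^*(m))=\omega\{\zeta(m')-\zeta(m)\}+(1-\omega)\{\xi(m')-\xi(m)\}.
\]
\end{theorem}

Thus the contour measures the change in cutoffs correctly if and only if cutoffs and sales shift by the same amount.

For the sampling results, take $k=1$ and an interior point $m$ at which the density $f_m$ of $m_i$ is positive.

\begin{assumption}[Asymptotics]\label{ass:a}\leavevmode
\begin{enumerate}
\item The data are i.i.d., and $f_m(\cdot)$ and $\E[\pi_i^8+g_i^8|m_i=\cdot\,]$ are bounded.
\item For $p=0,1,2$, the function $f(g,m')\E[\pi_i^p|g_i=g,m_i=m']$ is twice differentiable in $m'$ near $m$. There it and its two derivatives are bounded in absolute value by some $\bar f(g)$ with $\int(1+g^4)\bar f<\infty$.
\item $K$ is a bounded symmetric density with finite variance, $b_n\to0$, and $nb_n\to\infty$.
\item The minimum in \eqref{eq:est} is taken over a compact set whose interior contains the minimizers of \eqref{eq:pop}.
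\end{enumerate}
\end{assumption}

At a minimizer $\theta^*$ of \eqref{eq:pop}, let $e_i=\pi_i-s_{\theta^*}(g_i)$, $\iota=(0,0,0,1)'$, and
\begin{gather*}
D_i=\big(1,\ g_i,\ (g_i-\gamma^*)_+,\ -\delta^*1[g_i>\gamma^*]\big)',\qquad Q=\E[D_iD_i'|m_i=m],\\
V=\frac{\int K^2}{f_m(m)}\,\E[e_i^2D_iD_i'|m_i=m],\qquad
\varrho=\delta^*\{\mu(\gamma^*,m)-s_{\theta^*}(\gamma^*)\}\,f(\gamma^*|m)\,\iota'Q^{-1}\iota .
\end{gather*}

\begin{theorem}\label{thm:clt}
Let Assumption \ref{ass:a} hold, and let the pair at $m$ satisfy Assumption \ref{ass:c}. The distance from $\hat\gamma(m)$ to the set of optimal kinks tends to zero in probability, and $0<\varrho\le1$. If the optimal kink is unique, $\varrho<1$ and $nb_n^5\to0$, then
\[
\sqrt{nb_n}\,\{\hat\gamma(m)-\gamma^*(m)\}\overset{d}{\to}\mathcal N\Big(0,\ \frac{\iota'Q^{-1}VQ^{-1}\iota}{(1-\varrho)^2}\Big).
\]
\end{theorem}

The numerator is the variance in Theorem 3 of Egger and Wang (2025), evaluated at the residuals of the best fit. In their exact model $\varrho=0$.

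For the test, fix $m\ne m'$ such that $f(\cdot|m)$ and $f(\cdot|m')$ are positive and continuous on a common support $I$, and fix $t\in I$. Let $\psi$ be positive, bounded and continuous, with $\psi(g)f(g|m')/f(g|m)$ nonincreasing. Regress $\pi_i$ on $(1,g_i)$ separately on each side of $t$, with weights $K((m_i-m)/b_n)$. Let $\hat J$ be the right line minus the left line at $t$. Define $\hat J'$ likewise with weights $\psi(g_i)K((m_i-m')/b_n)$. Let $\mathrm{se}$ and $\mathrm{se}'$ be their Eicker--White standard errors.

\begin{theorem}\label{thm:test}
Let Assumptions \ref{ass:a}.1--\ref{ass:a}.3 hold at $m$ and $m'$, let $nb_n^5\to0$, and let $\mathrm{Var}(\pi_i|g_i,m_i)$ be bounded away from zero. Suppose that $\mu(\cdot,m)$ and $\mu(\cdot,m')$ are convex. Fix $z>0$ and reject when
\[
\hat J>z\cdot\mathrm{se}\qquad\text{and}\qquad\hat J'<-z\cdot\mathrm{se}' .
\]
If $\nu_m$ is a positive multiple of $\nu_{m'}$, the upper limit of the rejection probability is at most $1-\Phi(z)$. If $\nu_m$ and $\nu_{m'}$ are single atoms in $I$ at $\gamma_0(m)<t<\gamma_0(m')$, the rejection probability tends to one.
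\end{theorem}

\section{Proofs}

\begin{lemma}\label{lem:cell}
Let Assumption \ref{ass:c}.1 hold.

(i) If $\mu$ is affine on $(c,d)$, then $r_{c,d}=0$. Otherwise $r_{c,d}$ has two zeros $z_1<z_2$ in $(c,d)$, is negative between them, and is positive elsewhere in the cell. In that case $L(c,d)>0$ and $U(c,d)>0$ whenever they are defined.

(ii) $C$ is continuous on $\{\glo\le c\le d\le\ghi\}$. For $c<d$, it has the derivatives $\partial_dC=w(d)U(c,d)^2$ and $\partial_cC=-w(c)L(c,d)^2$ at endpoints inside $I$.
\end{lemma}

\begin{proof}
(i) Suppose that $r=r_{c,d}$ is not zero. It is convex and orthogonal to constants, so $\{r<0\}$ is a nonempty interval $(z_1,z_2)\ne(c,d)$. If $z_1=c$, then $r(g)(g-z_2)$ is nonnegative and not almost everywhere zero. This contradicts orthogonality to affine functions. Likewise $z_2\ne d$. By convexity, $r$ is positive outside $[z_1,z_2]$ and grows toward the endpoints. This argument uses neither continuity of $w$ nor convexity outside the cell.

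(ii) For $c<d$, the normal equations show that the fitted coefficients are continuous in $(c,d)$, and continuously differentiable in endpoints inside $I$. The envelope theorem gives the derivatives. Continuity at $c=d$ follows from $0\le C(c,d)\le\int_c^d\mu^2w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
The ordered vectors form a compact set in the extended real line, so $F$ has a nonempty compact set of minimizers. By Assumption \ref{ass:c}.2, every vector has a cell $(c,d)$ on which $\mu$ is not affine. Splitting this cell at $z_1$ strictly lowers the cost, because the residual on $(c,z_1)$ is positive and can be reduced by a constant. Hence a minimizer has no empty cell. By Lemma \ref{lem:cell}, its first-order conditions say that it is balanced.

At a balanced vector, adjacent lines meet, so the cellwise fit belongs to $\mathcal S_k$. Every $s\in\mathcal S_k$ that is affine on the cells of $t$ has cost at least $F(t)$. Therefore the best fits are exactly the cellwise fits at minimizers of $F$.

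Let $t$ be balanced. A cell on which $\mu$ is not affine has positive endpoint residuals. By balance, $\mu$ is not affine on its neighbors either. Thus all cells have positive $\nu$-mass and all kink residuals are positive. By Lemma \ref{lem:cell}(i), the residual has a positive left derivative and a negative right derivative at $t_j$. The left fitted slope is therefore below $\mu'(t_j-)$, and the right one is above $\mu'(t_j+)\ge\mu'(t_j-)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let two pairs satisfy Assumption \ref{ass:c}.1, and let pair 2 dominate pair 1. Suppose that $\glo_i\le c_i<t<d_i\le\ghi_i$ for $i=1,2$, with $c_1\le c_2$ and $d_1\le d_2$. Then
\[
U_2(c_2,t)\le h(t)\,U_1(c_1,t),\qquad L_2(t,d_2)\ge h(t)\,L_1(t,d_1).
\]
If either relation is an equality between positive numbers, its two cells coincide. On that cell $\lambda$ is then constant, and $h=h(t)$ holds $\nu_1$-almost everywhere.
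\end{lemma}

\begin{proof}
Reflecting the axis and exchanging the pairs turns the second claim into the first, so we prove the first. Let $\tilde U$ be the residual at $t$ when $\mu_1$ is projected on affine functions over $(c_2,t)$ with weight $w_2$. It is well defined because $w_2\le\lambda(t)w_1$ there.

\emph{Step 1: changing the curvature.} On $(c_2,t)$, the function $h(t)\mu_1-\mu_2$ has second derivative $(h(t)-h)\nu_1\ge0$. Residuals are linear in the function being fitted. Lemma \ref{lem:cell}(i) therefore gives $U_2(c_2,t)\le h(t)\tilde U$, with equality only if $h=h(t)$ holds $\nu_1$-almost everywhere on $(c_2,t)$.

\emph{Step 2: changing the weight.} We show that $\tilde U\le U_1(c_1,t)$. Both sides vanish if $\mu_1$ is affine on $(c_1,t)$, so suppose that it is not. All integrals below are over $(c_1,t)$. Let $\Lambda=\lambda$ on $(c_2,t)$ and $\Lambda=0$ on $(c_1,c_2]$. This function is bounded and nondecreasing. For $\epsilon\in[0,1]$ put
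\[
v_\epsilon=(1-\epsilon+\epsilon\Lambda)\,w_1 .
\]
Let $\ell_\epsilon$ be the affine projection of $\mu_1$ under $v_\epsilon$. It is smooth in $\epsilon$, and $\mu_1(t)-\ell_\epsilon(t)$ runs from $U_1(c_1,t)$ to $\tilde U$.

Fix $\epsilon\in(0,1)$ and write $v=v_\epsilon$, $r=\mu_1-\ell_\epsilon$ and $\dot\ell=\partial_\epsilon\ell_\epsilon$. Differentiating the normal equations gives, for every affine $q$,
\begin{equation}\label{eq:normal}
\int\dot\ell\,q\,v=\int r\,q\,\sigma\,v,\qquad \sigma=\frac{\Lambda-1}{1-\epsilon+\epsilon\Lambda}.
\end{equation}
Here $\sigma$ is a strictly increasing function of $\Lambda$, so it is nondecreasing in $g$. Let $z_1<z_2$ be the zeros of $r$. Away from these points, $r(g)(g-z_1)$ has the sign of $g-z_2$, and $r(g)(g-z_2)$ has the sign of $g-z_1$. Since $r$ is orthogonal to affine functions, we may subtract any constant from $\sigma$ in \eqref{eq:normal}. Hence
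\begin{equation}\label{eq:two}
\begin{aligned}
\int\dot\ell\,(g-z_1)\,v&=\int r\,(g-z_1)\,\{\sigma-\sigma(z_2)\}\,v\ge0,\\
\int\dot\ell\,(g-z_2)\,v&=\int r\,(g-z_2)\,\{\sigma-\sigma(z_1)\}\,v\ge0 .
\end{aligned}
\end{equation}
Both inequalities are strict unless $\Lambda$ is almost everywhere constant.

Define $z^*<t$ by $\int(g-z^*)(t-g)\,v=0$. We claim that $z_1\le z^*\le z_2$. The convex function $r$ has subgradients $a_1<0<a_2$ at its zeros, and $r(g)\ge a_i(g-z_i)$. Multiplying by $(t-g)v$ and integrating gives
\[
0\ge a_i\,(z^*-z_i)\int(t-g)\,v,\qquad i=1,2,
\]
which proves the claim. A convex combination of the inequalities \eqref{eq:two} now gives $\int\dot\ell\,(g-z^*)\,v\ge0$.

Because $\dot\ell$ is affine, $\dot\ell(g)-\dot\ell(t)$ is a multiple of $t-g$. The definition of $z^*$ therefore gives
\[
\int\dot\ell\,(g-z^*)\,v=\dot\ell(t)\int(g-z^*)\,v=\frac{\dot\ell(t)}{t-z^*}\int(g-z^*)^2\,v .
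\]
So $\dot\ell(t)\ge0$, strictly unless $\Lambda$ is almost everywhere constant. Integrating over $\epsilon$ yields $\tilde U\le U_1(c_1,t)$, with equality only if $c_1=c_2$ and $\lambda$ is constant on $(c_1,t)$. Together with Step 1, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:touch}
Let two pairs satisfy Assumption \ref{ass:c}, and let pair 2 dominate pair 1. Let $t^i$ be balanced for pair $i$. If $t^1\le t^2$ coordinatewise and $t^1_j=t^2_j$ for some $1\le j\le k$, the pairs are equivalent.
\end{lemma}

\begin{proof}
Write $t$ for the common coordinate. Lemma \ref{lem:compare} and the balance of $t^1$ give
\[
U_2(t^2_{j-1},t)\le h(t)U_1(t^1_{j-1},t)=h(t)L_1(t,t^1_{j+1})\le L_2(t,t^2_{j+1}).
\]
The outer terms are equal by the balance of $t^2$, and positive by Theorem \ref{thm:balance}. So both inequalities are equalities. Hence $t^1_{j\pm1}=t^2_{j\pm1}$, and on each adjacent cell $\lambda$ is constant and $h=h(t)$ holds $\nu_1$-almost everywhere.

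Repeating the argument at neighboring indices shows that all coordinates agree, including the endpoints of the intervals. The function $\lambda$ is continuous, so it is constant. Each cell has positive $\nu_1$-mass, so $h$ has the same value at all kinks and equals that value $\nu_1$-almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Take $t^i\in\T(w_i,\mu_i)$. We first show that the coordinatewise maximum $t^1\vee t^2$ minimizes $F_2$. Let $R=\{j:t^2_j<t^1_j\}$. There is nothing to show if $R$ is empty. Otherwise put $y_-=\min_{j\in R}t^2_j$ and $y_+=\max_{j\in R}t^1_j$. Both lie in $I_1\cap I_2$. For $y\in[y_-,y_+]$ and $0\le j\le k+1$, define
\[
p^1_j(y)=\min\{t^1_j,\max\{y,t^2_j\}\},\qquad
p^2_j(y)=\max\{t^2_j,\min\{y,t^1_j\}\}.
\]
Each $p^i(y)$ is an ordered vector for pair $i$. For $j\in R$, both coordinates equal the point of $[t^2_j,t^1_j]$ nearest to $y$. For $j\notin R$, we have $p^i_j(y)=t^i_j$. Consequently,
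\[
p^1(y)\le p^2(y),\qquad p^1(y_+)=t^1,\qquad p^2(y_-)=t^2,\qquad p^2(y_+)=t^1\vee t^2 .
\]

Put $A_i(y)=F_i(p^i(y))$. Consider an open interval of values of $y$ that contains no coordinate of $t^1$ or $t^2$. The moving indices are those with $t^2_j<y<t^1_j$. If there are none, both $A_i$ are constant. Otherwise they form a block $j_1,\dots,j_2$. In both vectors these coordinates equal $y$, while $p^i_{j_1-1}<y<p^i_{j_2+1}$ stay fixed. Lemma \ref{lem:cell}(ii) gives
\[
A_i'(y)=w_i(y)\big\{U_i(p^i_{j_1-1},y)^2-L_i(y,p^i_{j_2+1})^2\big\}.
\]
All these residuals are nonnegative, so Lemma \ref{lem:compare} yields
\[
A_2'(y)\le\rho(y)A_1'(y),\qquad \rho=\lambda h^2 .
\]

On each of the finitely many such intervals, $A_i$ is a sum of monotone functions that are continuous up to the endpoints and continuously differentiable inside. Hence $A_i$ is absolutely continuous. The function $\rho$ is positive and nondecreasing on $[y_-,y_+]$. By the second mean value theorem for integrals, there is $y_0$ such that
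\[
F_2(t^1\vee t^2)-F_2(t^2)\le\int_{y_-}^{y_+}\rho A_1'=\rho(y_+)\big\{F_1(t^1)-F_1(p^1(y_0))\big\}\le0 .
\]
Thus $t^1\vee t^2$ minimizes $F_2$, and it is balanced by Theorem \ref{thm:balance}.

If $t^1_j\ge t^2_j$ for some $1\le j\le k$, then $t^1$ and $t^1\vee t^2$ are ordered and agree at $j$. Lemma \ref{lem:touch} makes the pairs equivalent, contrary to assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Write $\mu[x,y]=(\mu(y)-\mu(x))/(y-x)$. Optimal kinks do not change if we negate $\mu$ or add an affine function to it.

\emph{Step 1: five points.} Since $\mu'$ is not monotone, we may assume that there are $y_1<y<y_2$ in $I$ with $\mu'\ge0$ on $[y_1,y_2]$, $\mu'(y)=0$, and $\mu'(y_1),\mu'(y_2)>0$. Let $x_3$ be the first point after $y$ at which $\mu'=\mu'(y_2)$. Choose
\[
0<\epsilon<\min\Big\{\mu'(y_1),\ \mu'(y_2),\ \frac{\mu(x_3)-\mu(y)}{y_2-y_1}\Big\},
\]
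and let $y_0$ be the last point before $y$ at which $\mu'=\epsilon$. On $[y_0,y]$ we have $0\le\mu'\le\epsilon$, and $\mu$ is not convex. So this interval contains $x_0<x_1<x_2$ with $\mu[x_1,x_2]<\mu[x_0,x_2]\le\epsilon$. Also $\epsilon<\mu[x_2,x_3]<\mu'(x_3)$. For $x_4$ slightly above $x_3$, therefore,
\[
\mu[x_1,x_2]<\mu[x_0,x_2]<\mu[x_2,x_3]<\mu[x_3,x_4].
\]
For $i=0,1$, the chord slopes on $X_i=\{x_i,x_2,x_3,x_4\}$ are strictly increasing. The unique interpolant of $\mu$ on $X_i$ in $\mathcal S_1$ has its kink where the outer chords meet, at
\begin{equation}\label{eq:chord}
T_i=x_2+(x_3-x_2)\,\frac{\mu[x_3,x_4]-\mu[x_2,x_3]}{\mu[x_3,x_4]-\mu[x_i,x_2]} .
\end{equation}
It follows that $T_1<T_0$.

\emph{Step 2: stability.} Let positive continuous weights $v_n$ converge weakly on $\bar I$ to a finite measure with support $X_i$. The interpolant shows that the infimum of the cost tends to zero. Let $s_n\in\mathcal S_1$ be any sequence whose cost tends to zero. Then $s_n-\mu\to0$ along four sequences of points that converge to the elements of $X_i$. The chord slopes of $s_n$ at these points are eventually strictly increasing. Formula \eqref{eq:chord}, applied to $s_n$, shows that its kink tends to $T_i$. Near-optimal kinks are thus eventually confined to any given compact neighborhood of $T_i$ in $I$, on which the profiled cost is continuous. So best fits exist for large $n$, and all their kinks tend to $T_i$.

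\emph{Step 3: the weights.} Let $P_0$ put unit mass at each point of $X_0$. By Step 2, $P_0$ has a weakly open neighborhood in which every positive continuous weight has optimal kinks, all above $(T_0+T_1)/2$. Add a positive mass at $x_1$, small enough that the resulting measure $P$ stays in this neighborhood. Take positive continuous $v_n\to P$.

Let $\lambda$ be continuous and nondecreasing, equal to $0$ up to $x_0$ and to $1$ from $x_1$ on. The function $\lambda_n=\lambda+(1+g-\glo)/n$ is positive and strictly increasing, and $\lambda_nv_n$ converges to a measure with support $X_1$. By Step 2, its optimal kinks are eventually below $(T_0+T_1)/2$. Take $w_1=v_n$ and $w_2=\lambda_nv_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
The map $g\mapsto\varphi^{-1}(\varphi(g)+c)$ is $g+c$ or $e^cg$, and so it is affine. Transporting a pair by this map therefore carries balanced vectors to balanced vectors. Call this the \emph{shift by $c$}. On the $\varphi$ scale, it translates the measures $w\,dg$ and $\nu$ by $c$, up to constant factors. Their densities on that scale are log-concave. A rightward translate of a log-concave density has a nondecreasing ratio to the original on their common support.

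(i) A balanced vector exists by Theorem \ref{thm:balance}. Let $t$ and $t'$ be balanced, and put $c=\max_{1\le j\le k}\{\varphi(t_j')-\varphi(t_j)\}$. If $c>0$, the shifted pair dominates the original. The shift of $t$ lies weakly above $t'$ and shares a coordinate with it. By Lemma \ref{lem:touch} the pairs are equivalent. This is impossible, since no probability measure is invariant under a nonzero translation. Hence $t'\le t$, and by symmetry $t'=t$.

(ii) Each $\nu_m$ is finite, so $\mu(\cdot,m)$ is Lipschitz and part (i) applies. Let $\Delta$ denote the change from $m$ to $m'$, and put $c=\max_j\Delta\varphi(\gamma_j^*)$. Suppose that $c\ge\max\{\Delta\xi,\Delta\zeta\}$. Then the pair at $m$, shifted by $c$, dominates the pair at $m'$. Their balanced vectors are ordered and share a coordinate. By Lemma \ref{lem:touch} the pairs are equivalent, which forces $c=\Delta\xi=\Delta\zeta$.

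Exchanging $m$ and $m'$ gives the corresponding statement for minima. If $\Delta\xi\ne\Delta\zeta$, every $\Delta\varphi(\gamma^*_j)$ therefore lies strictly between these two numbers. If they are equal, every $\Delta\varphi(\gamma^*_j)$ equals their common value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $K_i=K((m_i-m)/b_n)/(b_nf_m(m))$ and $e_i(\theta)=\pi_i-s_\theta(g_i)$. Define
\[
M_n(\theta)=\frac1n\sum_iK_ie_i(\theta)^2,\qquad M(\theta)=\E[e_i(\theta)^2|m_i=m].
\]
On the parameter set, $s_\theta(g)$ is Lipschitz in $\theta$ with a constant of order $1+|g|$. A Taylor expansion in the surrogate then shows that $\E M_n-M$ and its Lipschitz constant are both $O(b_n^2)$. The kernel mass outside a fixed neighborhood of $m$ contributes $O(b_n^2)$ by Chebyshev's inequality. Moreover, $\mathrm{Var}\,M_n(\theta)=O(1/(nb_n))$, and $M_n$ has a Lipschitz constant that is $O_p(1)$. So $M_n\to M$ uniformly in probability, which proves consistency.

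Let $r=\mu(\cdot,m)-s_{\theta^*}$. The gradient of $M$ is $-2\int(\mu-s_\theta)\,\partial_\theta s_\theta\,f(g|m)\,dg$. It is continuously differentiable near $\theta^*$, and its last component is $2\delta\int_\gamma^{\ghi}(\mu-s_\theta)f(g|m)\,dg$. Differentiate again, and use $\int_{\gamma^*}^{\ghi}rf(g|m)\,dg=0$. The Hessian at $\theta^*$ is $2H$, where
\[
H=Q-\delta^*r(\gamma^*)f(\gamma^*|m)\,\iota\iota' .
\]
The last term comes from the lower limit of integration. Theorem \ref{thm:balance} gives $\delta^*>0$ and $r(\gamma^*)>0$, so $Q$ is positive definite and $\varrho>0$. The eigenvalues of $Q^{-1/2}HQ^{-1/2}$ are $1,1,1$ and $1-\varrho$. Hence $\varrho\le1$ at a minimum, and $H$ is positive definite if $\varrho<1$. In that case $\iota'Q^{-1}H=(1-\varrho)\iota'$ gives
\begin{equation}\label{eq:rankone}
\iota'H^{-1}=\iota'Q^{-1}/(1-\varrho).
\end{equation}

Let $\epsilon_n\to0$. For $0<\|d\|\le\epsilon_n$, write
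\[
e_i(\theta^*+d)^2-e_i^2=-2e_iD_i'd+\|d\|R_i(d).
\]
Then $|R_i(d)|$ is bounded by a constant multiple of
\[
\bar R_i=(1+\pi_i^2+g_i^2)\big(\epsilon_n+1[|g_i-\gamma^*|\le\epsilon_n]\big).
\]
Assumption \ref{ass:a} and the Cauchy--Schwarz inequality give $\E[K_i^2\bar R_i^2]=o(1/b_n)$. Each $R_i(d)$ is a quadratic polynomial in $(\pi_i,g_i)$ on each of three intervals of $g_i$. The functions $K_iR_i(d)$ thus form VC-subgraph classes whose index is bounded in $n$. For such classes, the expected supremum of the centered sample mean is at most a constant times $n^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here this bound is $o((nb_n)^{-1/2})$.

Since $b_n^2=o((nb_n)^{-1/2})$, we obtain, uniformly in $\|d\|\le\epsilon_n$,
\[
M_n(\theta^*+d)-M_n(\theta^*)=d'Hd-\frac{2d'Z_n}{\sqrt{nb_n}}+o(\|d\|^2)+o_p\Big(\frac{\|d\|}{\sqrt{nb_n}}\Big).
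\]
Here $Z_n=\sqrt{b_n/n}\sum_i(K_ie_iD_i-\E K_ie_iD_i)$, which converges to $\mathcal N(0,V)$ by Lyapunov's theorem. By consistency, we may choose $\epsilon_n$ so that the expansion applies to $\hat d=\hat\theta-\theta^*$ with probability tending to one. Comparison with $d=0$ gives $\hat d=O_p((nb_n)^{-1/2})$. Comparison with $d=H^{-1}Z_n/\sqrt{nb_n}$ then gives $\sqrt{nb_n}\,\hat d=H^{-1}Z_n+o_p(1)$. Now apply \eqref{eq:rankone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
The population value of $\hat J$ is $J=U(\glo,t)-L(t,\ghi)$ for the pair at $m$. The population value $J'$ is the same expression for the pair $(\psi f(\cdot|m'),\mu(\cdot,m'))$. Each estimator is a smooth function of kernel-weighted sample moments. As in the preceding proof, these have bias $O(b_n^2)$ and satisfy Lyapunov's condition. The moments in the Eicker--White formula converge by Chebyshev's inequality, and the limiting variances are positive. So $(\hat J-J)/\mathrm{se}$ and $(\hat J'-J')/\mathrm{se}'$ are each asymptotically standard normal, and both standard errors tend to zero.

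If $\nu_m=h\nu_{m'}$ for a constant $h>0$, the pair at $m$ dominates the reweighted pair at $m'$. Lemma \ref{lem:compare} gives $J\le hJ'$. Hence $J\le0$ or $J'\ge0$. In either case, one of the two conditions for rejection has limiting probability at most $1-\Phi(z)$.

Under the alternative, $\mu(\cdot,m)$ is affine to the right of $t$ but not to the left. The reverse holds for $\mu(\cdot,m')$. Lemma \ref{lem:cell}(i) gives $J>0>J'$, so the test rejects with probability tending to one.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gauss}]
Take $\xi=\zeta=0$. Up to scale and an affine term, $\mu(g)=\E|g-\Gamma|$. By Theorem \ref{thm:mix}(i) and symmetry, the kink is at zero. Let $\E_+$ denote expectation under the half-normal law, for which $\E_+[g\chi]=a\chi(0)+\E_+\chi'$. We have $\mu(0)=a\cot\vartheta$, $\mu'(g)=2\Phi(g/\tau)-1$, and
\[
\E_+\mu=\frac a{\sin\vartheta},\qquad \E_+\mu'=a^2\vartheta,\qquad
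\E_+[g\mu]=a^2(\cot\vartheta+\vartheta),\qquad \E_+[g\mu']=a\sin\vartheta .
\]
The right line therefore has slope $B$. Its residual $r$ satisfies $r(0)=a\{B-\tan(\vartheta/2)\}$ and $\E_+[g^2r]=\E_+[gr']=a(\sin\vartheta-B)$.

The affine projection of a function $\chi$ on $(0,\infty)$ takes the value $\E_+[(1-ag)\chi]/(1-a^2)$ at zero. Raising $\zeta$ perturbs $\mu$ by $-\mu'$. Raising $\xi$ perturbs the weight as in \eqref{eq:normal} with $\sigma(g)=g$. Thus $L=L(0,\infty)$ satisfies
\[
\partial_\zeta L=\frac{a^2(\vartheta-\sin\vartheta)}{1-a^2},\qquad
\partial_\xi L=\frac{a^2(\sin\vartheta-B)}{1-a^2}.
\]
The first derivative is positive, and the second is nonnegative by Lemma \ref{lem:compare}. By symmetry, the derivatives of $U(-\infty,0)$ are their negatives. The difference $U-L$ is unchanged by a common translation of $\xi$, $\zeta$ and the kink. The implicit function theorem therefore gives $\omega=\partial_\zeta L/(\partial_\zeta L+\partial_\xi L)$, which is the first formula.

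Finally, $\delta^*=2B$, $f(0|m)=a/2$ and $\iota'Q^{-1}\iota=4/\{(1-a^2)\delta^{*2}\}$. Hence $\varrho=\{B-\tan(\vartheta/2)\}/\{\vartheta-\tan(\vartheta/2)\}$, which is the second formula.
\end{proof}

\end{document}
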